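\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}

\title{Treatment Effects with Few Treated Observations,\\ Many Controls, and Many Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what a large pool of controls can contribute when few units are treated. There are $N_1$ treated and $N_0\ge N_1$ control observations. Selection on $k$ observables follows a logit model with strict overlap, outcomes are bounded, and we consider the worst case over all remaining features of the distribution. With $N_1$ fixed, the average effect on the treated has an asymptotically unbiased estimator with bounded variance if and only if $k=o(N_0)$. For estimators that weight the control outcomes without using them to choose the weights, the condition is $k=N_0^{o(1)}$. Matching estimators need $k=O(\log N_0)$. For general $N_1$ and $k\le N_0$, the minimax error is $N_1^{-1/2}+\{k\min(k,N_1)/(N_0N_1)\}^{1/2}$, against $N_1^{-1/2}+\min(1,k/N_1)$ for weighting, both up to factors smaller than any power of $N_0$. We also construct a test of a constant effect with size error $O(\sqrt{N_1k/N_0})$, even when $N_1=1$. When $N_1^2=o(k)$, the condition $N_1k=o(N_0)$ cannot be relaxed without losing power. Our procedures take time exponential in $k$.
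\end{abstract}

\noindent{\it Keywords:} matching estimators, few treated units, propensity score, minimax rates, calibration

\noindent{\it JEL Codes:} C12; C13; C14; C21

\section{Introduction}

Many evaluations compare a handful of treated units with a large pool of untreated ones. Ferman (2021) develops a theory for this case by holding the number of treated observations $N_1$ fixed and letting the number of controls $N_0$ grow. He proves that the matching estimator of Abadie and Imbens (2006) is asymptotically unbiased for the average treatment effect on the treated (ATT), and he proposes tests for it. He also points to two obstacles. The propensity score cannot be reliably estimated from so few treated units, and close matches require a very large pool once there are many matching variables.

In this paper, we ask how many controls are needed to adjust for $k$ covariates. The researcher has a correct logit model for selection, with strict overlap, and no model for the outcome, which is bounded. The covariate distribution is unrestricted. The logit may have far more coefficients than there are treated units, so it need not be estimable. We show that it is useful anyway, but that matching and weighting estimators extract only a small part of its value.

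Consider first a fixed $N_1$. An estimator with bounded variance and uniformly vanishing bias exists if and only if $k=o(N_0)$. If it must weight the control outcomes with weights that do not depend on them, it exists if and only if $k=N_0^{o(1)}$. If the weights must also be nonnegative and sum to one, as in matching and synthetic control, then $k=O(\log N_0)$ is necessary and $k=o(\log N_0)$ is sufficient.

We then allow any $N_1\le N_0$. Up to factors smaller than any power of $N_0$, the minimax root mean squared errors are
\[
\underbrace{\frac1{\sqrt{N_1}}+\sqrt{\min\Big\{1,\frac{k}{N_1}\Big\}\min\Big\{1,\frac k{N_0}\Big\}}}_{\text{all estimators}}
\qquad\text{and}\qquad
\underbrace{\frac1{\sqrt{N_1}}+\min\Big\{1,\frac k{N_1}\Big\}}_{\text{weighting estimators}} .
\]
The two expressions agree when $N_0=N_1$, so the gap is a feature of unbalanced samples. The parametric rate $N_1^{-1/2}$ can be attained with about $k\min\{k,N_1\}$ controls. Weighting estimators lose this rate beyond $k\approx\sqrt{N_1}$, and no polynomial number of additional controls restores it.

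For inference, we construct a rank test of a constant effect whose size error is $O(\sqrt{N_1k/N_0})$ for every $N_1\geq1$. With $N_1$ fixed and a consistent working model for the outcome, it has the power of the infeasible test that knows the conditional distribution of the untreated outcome. When $N_1^2=o(k)$, we show that the condition $N_1k=o(N_0)$ is necessary. When $N_1$ grows, Ferman's sign-changes test can be applied to our estimator and permits heterogeneous effects.

The idea behind our upper bounds comes from multicalibration (H\'ebert-Johnson et al., 2018). Kim et al.\ (2022) observe that a prediction whose residuals are orthogonal to every candidate propensity weight transfers to a new population without estimating that weight. Kern, Kim, and Zhou (2024) apply this to treatment effects, and Deng, Dwork, and Zhang (2023) and Gibbs, Cherian, and Cand\`es (2025) obtain related guarantees for prediction sets. Hu, Peale, and Reingold (2022) characterize the sample size needed to learn such a prediction. Bias bounds of roughly $\sqrt{k/N_0}$ are therefore to be expected from this literature. We add the second factor $\sqrt{k/N_1}$, lower bounds that cover every way of using the treated sample, the separation from weighting, and the results on testing.

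For samples of comparable sizes, Zeng et al.\ (2024) find the minimax rate $n^{-1/2}+k/n$, up to a logarithm, for one covariate with $k$ categories, and show that weighting attains it. Wang and Shah (2024) and Liu, Wang, and Wang (2023) obtain root-$n$ inference from a sparse logit with fewer than about $\sqrt n$ nonzero coefficients. Armstrong and Koles\'ar (2021) show that linear estimators are nearly optimal when one conditions on treatment and restricts the regression function to a convex class. Our results show that this near-optimality fails, by a power of the sample size, when one restricts selection instead.

Section \ref{setting} describes the model and the estimator. Section \ref{est} contains the results on estimation, and Section \ref{inf} those on inference. Section \ref{compare} compares the methods and discusses limitations, and Section \ref{concl} concludes. All proofs are in the Appendix.

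\section{Setting and Notation}\label{setting}

Let $W\in\{0,1\}$ be the treatment, $X$ the covariates, and $Y=Y(W)$ the observed outcome. The estimand is $\tau=\E[Y(1)-Y(0)\mid W=1]$. The sets $\cI_1$ and $\cI_0$ index the treated and control observations.

\begin{assumption}[Sample and conditional independence]\label{a1}
For $w\in\{0,1\}$ we observe $N_w$ iid draws of $(Y,X)$ given $W=w$. The two samples are independent, $1\le N_1\le N_0$, and $Y(0)\perp W\mid X$.
\end{assumption}

Let $P_0$ be the law of $(X,Y)$ among controls, and let $\mu_0(x)=\E[Y\mid X=x,W=0]$. The symbol $\E_0$ integrates over a fresh draw from $P_0$, holding estimated functions fixed. Let $r$ be the density of the treated covariate distribution with respect to the control one. It is proportional to the odds of treatment. By Assumption \ref{a1}, the law of $(X,Y(0))$ among the treated has density $r(X)$ with respect to $P_0$.

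\begin{assumption}[Propensity model]\label{a2}
We have $r\in\cR$, a known class of functions with values in $[0,\Lambda]$, where $\Lambda>1$. The sets $\{(x,u):u<\rho(x)\}$, $\rho\in\cR$, have VC dimension at most a known integer $D\ge1$.\footnote{We assume the usual measurability conditions on $\cR$, which hold in our examples. Any upper bound on the dimension can serve as $D$.}
\end{assumption}

\begin{assumption}[Bounded outcomes]\label{a3}
$|Y(0)|\le1$ and $|Y(1)|\le 1$.
\end{assumption}

Our main example is the logit model $\cP_k$. It consists of all distributions with $X\in\mathbb R^k$ that satisfy Assumptions \ref{a1} and \ref{a3} and, almost surely,
\[
r(X)=\exp(b_0+b'X)\in[1/\Lambda,\Lambda]\quad\text{for some }(b_0,b).
\]
Assumption \ref{a2} then holds with $\cR=\{\min(\Lambda,e^{b_0+b'x})\}$ and $D=k+1$. Covariates may be discrete. Throughout, $\Lambda$ is fixed and $C$ denotes constants that depend only on $\Lambda$.

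A \emph{weighting estimator} has the form
\begin{equation}\label{weight}
H-\sum_{j\in\cI_0}w_jY_j,
\end{equation}
where $H$ and the $w_j$ are arbitrary functions of all covariates, the treated outcomes, and independent randomization. Examples are inverse probability weighting, balancing weights, and bias-corrected matching (Abadie and Imbens, 2011) with a least squares correction. A \emph{matching estimator} is a weighting estimator in which $H$ is the mean treated outcome, $w_j\ge0$, and $\sum_jw_j=1$. This covers nearest-neighbor, kernel, and propensity score matching, as well as synthetic control with the pre-treatment outcomes included in $X$.

\subsection*{The calibration procedure}

Our estimator and our rank test come from one procedure. Its inputs are a compact set of scores $\cS\subset[-1,1]$ and a finite family of moment functions $\psi_a(s,y)\in[-2,2]$, $a\in\cA$, continuous in $s$, with $\log|\cA|\le D$. Suppose $N_0\ge3D$, and split the controls into three folds of size $n=\lfloor N_0/3\rfloor$. Let $S_0(x,y)\in\cS$ be any initial score computed from the first fold. Set aside $n_1\le N_1/3$ treated observations, where $n_1=0$ is allowed.

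\medskip\noindent\emph{Step 1 (finite approximations).} Attach independent uniform variables $u_j$ on $[0,\Lambda]$ to the first fold, and let $L=\lfloor\log_4(n/D)\rfloor$. For $l=0,\dots,L$, consider the patterns $(1\{u_j<\rho(X_j)\})_{j\le 4^lD}$ as $\rho$ ranges over $\cR$. Let $\cF_l\subset\cR$ contain one function for each pattern.

\medskip\noindent\emph{Step 2 (pilot).} If $n_1<D$, set $l_0=0$ and $\hat r=0$. Otherwise set $l_0=\lfloor\log_4(n_1/D)\rfloor$, and let $\hat r$ minimize $\sum_{i\le n_1}\{\rho(X_i')^2-2\rho(X_i)\}$ over $\cF_{l_0}$. Here the $X_i$ are the treated covariates set aside and the $X_i'$ come from the second fold. This is the criterion of Kanamori, Hido, and Sugiyama (2009).

\medskip\noindent\emph{Step 3 (sequential correction).} Define $\cH_{l_0}=\{\pm(\rho-\hat r):\rho\in\cF_{l_0}\}$, and $\cH_l=\{\pm(\rho-\rho'):\rho\in\cF_l,\rho'\in\cF_{l-1}\}$ for $l_0<l\le L$. Open an account for each triple $(l,h,a)$ with $h\in\cH_l$ and $a\in\cA$. Its initial balance and its stake are
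\[
K_0(l,h,a)=\frac{2^{-l-2}}{|\cA||\cH_l|},\qquad \lambda_l=\frac{2^l}{4\Lambda}\sqrt{\frac Dn}\le\frac1{4\Lambda}.
\]
These balances sum to at most $1/2$. A cash account, which never changes, brings the total to $K_0=1$. We write $K_t$ for the total after $t$ rounds.

Index the third fold by $t=1,\dots,n$. In round $t$, set
\[
\Phi_t(x,y,s)=\frac1{K_{t-1}}\sum_{l,h,a}K_{t-1}(l,h,a)\,\lambda_l\,h(x)\,\psi_a(s,y),
\]
and let $S_t(x,y)$ be the smallest minimizer over $s\in\cS$ of
\begin{equation}\label{prox}
\Phi_t(x,y,s)+\frac Dn\{s-S_0(x,y)\}^2 .
\end{equation}
Then, with $\psi_{a,t}=\psi_a(S_t(X_t,Y_t),Y_t)$, update
\[
K_t(l,h,a)=K_{t-1}(l,h,a)\{1+\lambda_lh(X_t)\psi_{a,t}\}.
\]

Each account bets that one moment condition fails. Rule \eqref{prox} prevents the accounts from winning much in total, while keeping the score close to $S_0$.\footnote{This is a form of defensive forecasting (Vovk, Takemura, and Shafer, 2005) and of online multivalid learning (Gupta et al., 2022). The update is that of Cesa-Bianchi, Mansour, and Stoltz (2007). Chaining over several scales in an online algorithm appears in Gaillard and Gerchinovitz (2015).}

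For estimation, take $\cS=[-1,1]$, the single moment function $\psi(s,y)=y-s$, and a working estimate $S_0(x)$ of $\mu_0(x)$, which may be inconsistent. Then $S_t$ does not depend on $y$. Let
\[
\hat\mu=\frac1n\sum_{t=1}^nS_t,\qquad
\hat\tau_i=Y_i-\hat\mu(X_i)-\frac1n\sum_{t=1}^n\hat r(X_t)\{Y_t-S_t(X_t)\}.
\]
The \emph{calibrated estimator} $\hat\tau$ is the average of $\hat\tau_i$ over the $N_1-n_1$ treated observations that were not set aside.

\section{Asymptotic Unbiasedness and Rates of Convergence}\label{est}

We begin with a finite-sample bound. Let $\delta=\min\{1,\sqrt{D/n_1}\}$, with $\delta=1$ if $n_1=0$, and let
\[
\beta=N_0^{-1/2}+\sqrt{D/N_0}\;\delta\log(e/\delta).
\]

\begin{proposition}\label{p:upper}
Under Assumptions \ref{a1}--\ref{a3}, with $N_0\ge3D$ and any working estimate $S_0$,
\[
|\E\hat\tau-\tau|\le C\beta\qquad\text{and}\qquad\{\E(\hat\tau-\tau)^2\}^{1/2}\le C(N_1^{-1/2}+\beta).
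\]
\end{proposition}

The treated sample locates $r$ to within about $\delta$. The controls then make the residual $Y-\hat\mu(X)$ nearly orthogonal to every direction in which the pilot might be wrong, which multiplies the error by $\sqrt{D/N_0}$. No term of order $\delta^2$ remains.

Now fix $N_1$ and let $k$ depend on $N_0\to\infty$. Call a sequence of estimators $\tilde\tau$ \emph{uniformly asymptotically unbiased} if $\sup_{\cP_k}|\E\tilde\tau-\tau|\to0$ and $\limsup\sup_{\cP_k}\E\tilde\tau^2<\infty$.

\begin{proposition}\label{p:fixed}
Fix $N_1\geq 1$. In the logit model $\cP_k$, a uniformly asymptotically unbiased
\begin{enumerate}
\item[(1)] estimator exists if and only if $k/N_0\to0$;
\item[(2)] weighting estimator exists if and only if $\log k/\log N_0\to0$;
\item[(3)] matching estimator exists if $k/\log N_0\to0$, and only if $k/\log N_0$ is bounded.
\end{enumerate}
\end{proposition}

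The next proposition covers all sample sizes. Let $R=\inf_{\tilde\tau}\sup_{\cP_k}\{\E(\tilde\tau-\tau)^2\}^{1/2}$, and let $R_w$ be the same infimum over weighting estimators. Define
\[
\Delta_w=\min\{1,k/N_1\},\qquad \Delta=\sqrt{\min\{1,k/N_1\}\min\{1,k/N_0\}}.
\]

\begin{proposition}\label{p:rates}
For every $\eta>0$ there is $c_\eta>0$, depending only on $\eta$ and $\Lambda$, such that for all $k\ge1$ and $1\le N_1\le N_0$,
\begin{align}
c_\eta\big(N_1^{-1/2}+k^{-\eta}\Delta\big)&\le R\le C\big(N_1^{-1/2}+\Delta\log(e+N_1/k)\big),\label{rate1}\\
c_\eta\big(N_1^{-1/2}+N_0^{-\eta}\Delta_w\big)&\le R_w\le C\big(N_1^{-1/2}+\Delta_w\log(eN_1)\big).\label{rate2}
\end{align}
If $k\ge N_1^{1+\eta}$, the factor $k^{-\eta}$ can be removed, so $R$ is of exact order $N_1^{-1/2}+\min\{1,\sqrt{k/N_0}\}$.
\end{proposition}

For example, let $k=N_1^{3/4}$. With $N_0=N_1^2$, the calibrated estimator has error of order $N_1^{-1/2}$. The best weighting estimator has error $N_1^{-1/4+o(1)}$, and it still has this error with $N_0=N_1^{100}$.

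The lower bounds use $m$ categorical covariates that enter the logit through main effects only. The odds are then a product, so they contain an $m$-way interaction. Weights cannot balance all of the roughly $k^m$ possible interactions, and the few treated units do not reveal which combination of them matters. The control outcomes reveal it once there are about $k$ of them.

\begin{remark}\label{r:link}
With $n_1=0$, Propositions \ref{p:upper} and \ref{p:test} remain true when $r$ is only a mixture of elements of $\cR$; see the end of the proof of Lemma \ref{l:cal}. Any monotone function of $b'x$ with values in $[0,\Lambda]$ is a mixture of functions $\Lambda 1_G$ with $G$ a half-space, the empty set, or $\mathbb R^k$. These results therefore allow an unknown monotone link, with $D=k+1$.
\end{remark}

\section{Inference}\label{inf}

With $N_1$ fixed, testing requires a restriction on treatment effect heterogeneity; see Alvarez, Ferman, and W\"uthrich (2025). We use the one behind the permutation test of Ferman (2021):
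\[
H_0:\quad (Y(1)-c)\mid(X,W=1)\ \text{ has the same distribution as }\ Y(0)\mid(X,W=0).
\]
This holds if the effect is constant and equal to $c$.

Fix an integer $M\ge2$ and let $\cS=\{1/M,2/M,\dots,1\}$. Suppose for a moment that we knew the conditional CDF $G(y\mid x)$ of $Y(0)$, and that it were continuous in $y$. Let $V(x,y)$ be $G(y\mid x)$ rounded up to $\cS$. Under $H_0$, the ranks $V_i=V(X_i,Y_i-c)$, $i\in\cI_1$, are iid and uniform on $\cS$. Let $\phi:\cS^{N_1}\to[0,1]$ be any rejection rule with mean $\alpha$ under this uniform law, such as a rank-sum test. Then $\phi((V_i)_{i\in\cI_1})$ is an exact but infeasible test.

For a feasible test, run the calibration procedure with $n_1=0$, $\cA=\cS$, and $\psi_a(s,y)=1\{s=a\}-1/M$. The initial score $S_0$ is any working estimate of $V$. Draw $t_i$ independently and uniformly from $\{1,\dots,n\}$, and replace $V_i$ by $\hat V_i=S_{t_i}(X_i,Y_i-c)$.

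\begin{proposition}\label{p:test}
Suppose Assumption \ref{a1} holds, $D\ge\log M$, and $N_0\ge3D$.
\begin{enumerate}
\item[(1)] Under Assumption \ref{a2} and $H_0$, for any $S_0$ and any outcome distribution,
\[
\big|\E\phi((\hat V_i)_{i\in\cI_1})-\alpha\big|\le CM\sqrt{N_1D/N_0}.
\]
\item[(2)] Suppose $G(\cdot\mid x)$ is continuous, and the law of $(X,Y-c)$ among the treated has a density with respect to $P_0$ whose second moment is at most $\Gamma$. Let $\zeta=\E\,\E_0(S_0-V)^2$. Then, whether or not $H_0$ holds and whether or not $r\in\cR$,
\[
\big|\E\phi((\hat V_i)_{i\in\cI_1})-\E\phi((V_i)_{i\in\cI_1})\big|\le N_1M\sqrt{\Gamma(4\zeta+2/D)}.
\]
\end{enumerate}
\end{proposition}

Fix $N_1$, $M$, and $\Gamma$, and let $D\to\infty$ with $D=o(N_0)$. By part (1), the test has asymptotic size $\alpha$ if the propensity model is correct, although that model is never estimated. By part (2), if the working model is consistent ($\zeta\to0$), the test has the size and the power of the infeasible test. It is thus doubly robust, even with one treated unit.

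In the logit model, part (1) asks for $N_1k/N_0\to0$. This condition cannot be improved when the treated are few relative to $k$.

\begin{proposition}\label{p:imp}
Suppose $N_1^2/k\to0$ and $\liminf N_1k/N_0>0$. There is a constant $a\in(0,1)$ with the following property. Take any tests whose size, over the distributions in $\cP_k$ with $Y(1)=Y(0)$, is at most $\alpha+o(1)$. Their power is at most $\alpha+o(1)$ along some sequence in $\cP_k$ for which, independently of $X$, $Y(0)$ is uniform on $[-1,1]$ and $Y(1)$ has density $\{1+aN_1^{-1/2}\operatorname{sign}(y)\}/2$ on $[-1,1]$.
\end{proposition}

Against these alternatives, the infeasible one-sided test with $M=2$ is the sign test, and its power exceeds $\alpha$ by a fixed margin. If $N_1^2/k\to0$ and $N_1k/N_0\to0$, our test with $S_0=(1+1\{y>0\})/2$ is uniformly valid and attains that power, by Proposition \ref{p:test}.

When $N_1$ grows, we can test $\tau=c$ with heterogeneous effects. We use the sign-changes test of Canay, Romano, and Shaikh (2017) and Ferman (2021). It compares the absolute $t$-statistic of the variables $\hat\tau_i-c$ with its distribution under all changes of their signs.

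\begin{proposition}\label{p:sign}
Consider any sequence of distributions that satisfy Assumptions \ref{a1}--\ref{a3}, with $\E[\operatorname{var}(Y\mid X,W=1)\mid W=1]$ bounded away from zero. Let $n_1=\lfloor N_1/\log N_1\rfloor$, and suppose
\[
N_1\to\infty,\qquad \frac{N_0}{N_1}\to\infty,\qquad\frac{N_0}{D\min\{N_1,D\log^3N_1\}}\to\infty .
\]
(1) If $\tau=c$, the rejection probability of the level-$\alpha$ sign-changes test converges to $\alpha$.

\noindent(2) If also $D\to\infty$ and $\E\,\E_0(S_0-\mu_0)^2\to0$, at any rate, then
\[
\sqrt{N_1}(\hat\tau-\tau)=N_1^{-1/2}\sum_{i\in\cI_1}\{Y_i-\mu_0(X_i)-\tau\}+o_p(1).
\]
\end{proposition}

Part (2) says that $\hat\tau$ is asymptotically equivalent to the estimator that knows $\mu_0$. The $\hat\tau_i$ are independent given the data used for calibration, so no adjustment for shared neighbors is needed.

\section{Comparing Alternative Methods}\label{compare}

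Choosing weights without looking at outcomes is a central recommendation for the design of observational studies (Rubin, 2008). Proposition \ref{p:rates} measures its statistical cost in the logit model. There is no cost in the exponent when the two samples have similar sizes, or when $k$ is below $\sqrt{N_1}$. With few treated units, many controls, and more covariates, the cost is a power of the sample size. The calibration procedure avoids it by using the control outcomes, and it still never uses the treated outcomes.

Three limitations should be kept in mind. First, the lower bounds concern the worst case, and they use discrete covariates. Matching can do much better if the covariates have low intrinsic dimension, and regression can do much better if $\mu_0$ is linear. Second, we assume a propensity model, which Ferman (2021) does not. He assumes smoothness instead, so the two sets of conditions are not nested.

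Third, the number of accounts in Step 3 is exponential in $D$. Our results describe the information in the data, and they do not provide a practical algorithm for large $k$. The outcomes in our lower bounds are noisy sparse parities, which are believed to be hard to detect efficiently (see Bangachev et al., 2024). This suggests that a fast method needs further assumptions, but we do not prove it. We report no simulations.

\section{Conclusion}\label{concl}

A propensity model need not be estimable to be useful. Under a logit with strict overlap and bounded outcomes, a single treated unit permits asymptotically unbiased estimation, and a valid test of a constant effect, as long as the number of covariates is small relative to the number of controls. Matching tolerates only logarithmically many covariates in the same model. For general sample sizes we obtained the minimax rate and the best rate for weighting, up to subpolynomial factors. It remains open to determine those factors, and to find natural conditions under which the minimax rate can be attained in polynomial time.

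\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abadie, A. and Imbens, G. (2006). Large sample properties of matching estimators for average treatment effects. \emph{Econometrica}, 74.

Abadie, A. and Imbens, G. (2011). Bias-corrected matching estimators for average treatment effects. \emph{Journal of Business \& Economic Statistics}, 29.

Alvarez, L., Ferman, B., and W\"uthrich, K. (2025). Inference with few treated units. arXiv:2504.19841.

Armstrong, T. and Koles\'ar, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. \emph{Econometrica}, 89.

Bangachev, K., Bresler, G., Tiegel, S., and Vaikuntanathan, V. (2024). Near-optimal time-sparsity trade-offs for solving noisy linear equations. arXiv:2411.12512.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. (1989). Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 36.

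Canay, I., Romano, J., and Shaikh, A. (2017). Randomization tests under an approximate symmetry assumption. \emph{Econometrica}, 85.

Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66.

Deng, Z., Dwork, C., and Zhang, L. (2023). HappyMap: A generalized multi-calibration method. arXiv:2303.04379.

Ferman, B. (2021). Matching estimators with few treated and many control observations. \emph{Journal of Econometrics}, 225. arXiv:1909.05093.

Gaillard, P. and Gerchinovitz, S. (2015). A chaining algorithm for online nonparametric regression. \emph{COLT}.

Gibbs, I., Cherian, J., and Cand\`es, E. (2025). Conformal prediction with conditional guarantees. \emph{Journal of the Royal Statistical Society B}, 87.

Gupta, V., Jung, C., Noarov, G., Pai, M., and Roth, A. (2022). Online multivalid learning: Means, moments, and prediction intervals. \emph{ITCS}.

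H\'ebert-Johnson, \'U., Kim, M., Reingold, O., and Rothblum, G. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. \emph{ICML}.

Hu, L., Peale, C., and Reingold, O. (2022). Metric entropy duality and the sample complexity of outcome indistinguishability. \emph{ALT}.

Kanamori, T., Hido, S., and Sugiyama, M. (2009). A least-squares approach to direct importance estimation. \emph{Journal of Machine Learning Research}, 10.

Kern, C., Kim, M., and Zhou, A. (2024). Multi-CATE: Multi-accurate conditional average treatment effect estimation robust to unknown covariate shifts. arXiv:2405.18206.

Kim, M., Kern, C., Goldwasser, S., Kreuter, F., and Reingold, O. (2022). Universal adaptability: Target-independent inference that competes with propensity scoring. \emph{PNAS}, 119.

Liu, L., Wang, X., and Wang, Y. (2023). Root-$n$ consistent semiparametric learning with high-dimensional nuisance functions under minimal sparsity. arXiv:2305.04174.

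Rosenbaum, P. (1987). Model-based direct adjustment. \emph{Journal of the American Statistical Association}, 82.

Rubin, D. (2008). For objective causal inference, design trumps analysis. \emph{Annals of Applied Statistics}, 2.

Vovk, V., Takemura, A., and Shafer, G. (2005). Defensive forecasting. \emph{AISTATS}.

Wang, Y. and Shah, R. (2024). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. \emph{Annals of Statistics}, 52.

Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
\par}

\appendix
\section{Proof of Main Results}

For a random variable $Z$, let $\|Z\|_2=(\E Z^2)^{1/2}$. For a vector, $\|\cdot\|$ is the Euclidean norm. We use three standard facts. The first two are in Blumer et al.\ (1989), and they concern a class of sets of VC dimension at most $D$ and $N\ge D$ points.
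\begin{enumerate}
\item[(F1)] The class induces at most $(eN/D)^D$ patterns on the points.
\item[(F2)] If the points are iid and $u\ge8/N$, the probability that some set of probability above $u$ contains none of them is at most $2(2eN/D)^D2^{-uN/2}$.
\item[(F3)] If $\E e^{t\xi}\le e^{t^2s^2/2}$ for all $t$, then $\E e^{u\xi^2}\le(1-2us^2)^{-1/2}$ for $0\le u<1/(2s^2)$.
\end{enumerate}

\subsection{Lemmas}

Lemmas \ref{l:net} and \ref{l:cal} analyze the calibration procedure. Lemmas \ref{l:chi} and \ref{l:w} give the lower bounds. Lemma \ref{l:proj} constructs weights for fixed $N_1$.

\begin{lemma}\label{l:net}
Under Assumptions \ref{a1} and \ref{a2}, let $r_l\in\cF_l$ have the same pattern as $r$. Then
\[
\big\|\E_0|r-r_l|\big\|_2\le C(l+1)4^{-l},\qquad\big\|\E_0(\hat r-r)^2\big\|_2\le C(l_0+1)4^{-l_0}.
\]
\end{lemma}

\begin{proof}
The symmetric difference of $\{u<\rho(x)\}$ and $\{u<r(x)\}$ has probability $\E_0|\rho-r|/\Lambda$. As $\rho$ varies, these sets have VC dimension at most $D$. For $\rho=r_l$, the set contains none of the first $4^lD$ points $(X_j,u_j)$. Integrating the tail bound (F2) gives the first claim.

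The second claim is trivial if $n_1<D$. Otherwise, condition on the first fold and define
\[
Z_\rho=\rho(X')^2-r(X')^2-2\{\rho(X)-r(X)\},
\]
where $X'$ is a control draw and $X$ is a treated draw. This variable is bounded, has mean $v_\rho=\E_0(\rho-r)^2$, and has second moment at most $Cv_\rho$. By Bernstein's inequality and a union bound, with probability at least $1-2e^{-t}$ its sample mean is within $v_\rho/2+C(\log|\cF_{l_0}|+t)/n_1$ of $v_\rho$ for every $\rho\in\cF_{l_0}$. On this event,
\[
v_{\hat r}\le3v_{r_{l_0}}+C(\log|\cF_{l_0}|+t)/n_1.
\]
Now $v_{r_{l_0}}\le\Lambda\E_0|r-r_{l_0}|$, $\log|\cF_l|\le CD(l+1)$ by (F1), and $D/n_1\le4^{-l_0}$. Integrating over $t$ completes the proof.
\end{proof}

Call an $\cS$-valued random variable $V$, jointly distributed with $(X,Y)\sim P_0$, an \emph{ideal score} if $\E_0[\psi_a(V,Y)\mid X]=0$ for all $a$. Define
\[
B_a=\frac1n\sum_{t=1}^n\E_0\big[r(X)\psi_a(S_t(X,Y),Y)\big]-\frac1n\sum_{t=1}^n\hat r(X_t)\psi_{a,t}.
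\]

\begin{lemma}\label{l:cal}
Suppose Assumption \ref{a1} holds and $V$ is an ideal score.
\begin{enumerate}
\item[(1)] Under Assumption \ref{a2}, $\big\|\max_a|B_a|\big\|_2\le C\big\{\sqrt{\log(2|\cA|)/n}+\sqrt{D/n}\,\delta\log(e/\delta)\big\}$.
\item[(2)] Whether or not $r\in\cR$, $\ n^{-1}\sum_t\E\,\E_0(S_t-V)^2\le4\,\E\,\E_0(S_0-V)^2+2/D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $|\lambda_lh\psi_a|\le1/2$, all balances stay positive, and so $K_t\ge1/2$. By construction,
\[
K_t=K_{t-1}\{1+\Phi_t(X_t,Y_t,S_t(X_t,Y_t))\}.
\]
The functions $\Phi_t$ and $S_t$ are determined before $(X_t,Y_t)$ is used. Since $\E_0\Phi_t(X,Y,V)=0$, comparing $S_t$ with $V$ in \eqref{prox} gives
\begin{equation}\label{drift}
\E_0\Phi_t(X,Y,S_t)\le\frac Dn\big\{\E_0(V-S_0)^2-\E_0(S_t-S_0)^2\big\}\le\frac{4D}n .
\end{equation}

\emph{Part (2).} We have $-\log2\le\E\log K_n\le\sum_t\E\,\E_0\Phi_t(X,Y,S_t)$. By \eqref{drift},
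\[
\frac1n\sum_t\E\,\E_0(S_t-S_0)^2\le\E\,\E_0(V-S_0)^2+\frac{\log2}D.
\]
The claim follows from $(S_t-V)^2\le2(S_t-S_0)^2+2(S_0-V)^2$.

\emph{Part (1).} By \eqref{drift}, $\E K_n\le e^{4D}$. Markov's inequality and $K_n\ge1/2$ then give $\|\log K_n\|_2\le CD$. Each account ends below $K_n$, and by (F1) an account of level $l$ starts above $e^{-CD(l+1)}$. Use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, and the fact that $\cH_l=-\cH_l$. For all $(l,h,a)$ simultaneously,
\begin{equation}\label{regret}
\Big|\frac1n\sum_th(X_t)\psi_{a,t}\Big|\le\frac{\log K_n+CD(l+1)}{n\lambda_l}+\frac{4\lambda_l}n\sum_th(X_t)^2 .
\end{equation}

Write $r-\hat r=\sum_{l=l_0}^Lh_l+(r-r_L)$, where $h_{l_0}=r_{l_0}-\hat r$ and $h_l=r_l-r_{l-1}$ for $l>l_0$. Then $h_l\in\cH_l$, and $\|\E_0h_l^2\|_2\le C(l+1)4^{-l}$ by Lemma \ref{l:net}. If a function $0\le f\le C$ is independent of the third fold, a variance calculation gives
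\[
\Big\|\frac1n\sum_tf(X_t)\Big\|_2\le C\big(\|\E_0f\|_2+1/n\big).
\]
Since $1/n\le4^{-L}$, the right side of \eqref{regret} at $h=h_l$ has $\|\cdot\|_2$ norm at most $C(l+1)2^{-l}\sqrt{D/n}$. The remainder $r-r_L$ contributes at most $2n^{-1}\sum_t|r-r_L|(X_t)$. Its norm is at most $C(L+1)4^{-L}\le C(L+1)2^{-L}\sqrt{D/n}$. Summing over $l\ge l_0$ and using $\delta\le2^{-l_0}\le2\delta$, we get
\[
\Big\|\max_a\Big|\frac1n\sum_t(r-\hat r)(X_t)\psi_{a,t}\Big|\Big\|_2\le C\sqrt{D/n}\;\delta\log(e/\delta).
\]
Finally, $B_a$ differs from the average in this display by
\[
\frac1n\sum_t\big\{\E_0[r(X)\psi_a(S_t,Y)]-r(X_t)\psi_{a,t}\big\},
\]
which is an average of bounded martingale differences. By Azuma's inequality and a union bound, its largest absolute value over $a$ has norm at most $C\sqrt{\log(2|\cA|)/n}$.

When $n_1=0$, the procedure uses only controls, the argument applies to every element of $\cR$ in place of $r$, and $B_a$ is linear in $r$. Minkowski's inequality extends the bound to mixtures, as stated in Remark \ref{r:link}.
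\end{proof}

\paragraph{A family of logit models.}
Fix an integer $m\ge3$ with $k\ge m+1$. Let $d=\lfloor(k-1)/m\rfloor\ge k/(4m)$ and $\theta=1-\Lambda^{-1/m}$. Let $p\in(0,1]$. For a control, draw independently $A\sim\text{Bernoulli}(p)$ and, for $f=1,\dots,m$, a uniform level $J_f\in\{1,\dots,d\}$ and a fair sign $\sigma_f$. The covariates are $A$ and $X_{fj}=A\sigma_f1\{J_f=j\}$, padded with zeros. For $v\in\{-1,1\}^{m\times d}$, set
\[
r_v(X)=\prod_{f=1}^m(1+\theta A\sigma_fv_{fJ_f}),\qquad g_v(X)=A\prod_{f=1}^m\sigma_fv_{fJ_f}.
\]
Then $\E_0r_v=1$, $r_v\in[1/\Lambda,\Lambda]$, and
\[
\log r_v=\frac m2\log(1-\theta^2)\,A+\frac12\log\frac{1+\theta}{1-\theta}\sum_{f,j}v_{fj}X_{fj}.
\]
Among the treated, $(A,J)$ has the same law as among the controls. Given $A=1$ and $J$, the signs $\sigma_fv_{fJ_f}$ of a treated unit are independent with mean $\theta$.

For $\varepsilon\in[0,1]$, let $P_{v,\varepsilon}$ have $r=r_v$, $Y(1)=0$, and $Y(0)\in\{-1,1\}$ with $\mu_0=\varepsilon g_v$. This distribution belongs to $\cP_k$, and
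\begin{equation}\label{gap}
\tau=-p\varepsilon\theta^m .
\end{equation}

Draw $v$ uniformly, and let $\bar P_\varepsilon$ be the resulting law of the data. Let $T\sim\text{Binomial}(N_1,p)$ be the number of treated units with $A=1$. Call $(f,j)$ \emph{touched} if one of these units has $J_f=j$. Let $\mathcal G$ consist of the treated data and the touched coordinates of $v$. The likelihood of the treated data involves only touched coordinates. Therefore, given $\mathcal G$, the other coordinates of $v$ are independent fair signs. This remains true if the law of each treated outcome is allowed to depend on $g_v(X_i)$.

\begin{lemma}\label{l:chi}
Suppose $N_0p\varepsilon^2\le\gamma d$ with $\gamma\le1/16$. Let $u=d(2T/d)^m$. On the event $u\le1$, the $\chi^2$ divergence of the law of the control sample given $\mathcal G$ from its law at $\varepsilon=0$ is at most $C\gamma(u+d^{-1/2})$.
\end{lemma}

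\begin{proof}
The likelihood ratio is the average of $\prod_{j\in\cI_0}\{1+\varepsilon Y_jg_v(X_j)\}$ over $v$ given $\mathcal G$. Let $v,v'$ be independent draws given $\mathcal G$, and let $\omega_f=d^{-1}\sum_jv_{fj}v'_{fj}$. Since $\E_0g_vg_{v'}=p\prod_f\omega_f$,
\[
1+\chi^2=\E\Big(1+p\varepsilon^2\prod_f\omega_f\Big)^{N_0}\le\E\exp\Big(\gamma d\prod_f|\omega_f|\Big)\le\frac1m\sum_f\E\exp(\gamma d|\omega_f|^m).
\]
The last step uses the inequality of arithmetic and geometric means, and convexity.

Fix $f$. We have $|\omega_f|\le T/d+|\xi|/\sqrt d$, where $\sqrt d\,\xi$ is a sum of at most $d$ independent fair signs. So $|\omega_f|\le2T/d$ or $|\omega_f|\le2|\xi|/\sqrt d$. As $|\omega_f|\le1$ and $m\ge3$,
\[
d|\omega_f|^m\le u+\min\{4\xi^2,\,8|\xi|^3/\sqrt d\}.
\]
Using $e^z-1\le ze^z$, we obtain
\[
\E\exp(\gamma d|\omega_f|^m)-1\le\gamma\,\E\big[(u+8|\xi|^3/\sqrt d)\,e^{1/16+\xi^2/4}\big].
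\]
The claim follows because $\E e^{\xi^2/3}\le\sqrt3$ by (F3).
\end{proof}

\begin{lemma}\label{l:w}
Suppose a weighting estimator has absolute bias at most $\bar b$ under every $P_{v,0}$ and $P_{v,1}$, and second moment at most $\bar s^2$ under every $P_{v,0}$. Then
\[
p\theta^m\le2\bar b+\bar s\sqrt{N_0}\,\{(N_1p+m)/d\}^{m/2}.
\]
\end{lemma}

\begin{proof}
For each $v$, the joint law of the covariates and of $(H,w)$ in \eqref{weight} does not depend on $\varepsilon$. At $\varepsilon=0$, the control outcomes are fair signs independent of $(H,w)$, so $\E H^2+\E\|w\|^2\le\bar s^2$. Comparing the means at $\varepsilon=0$ and $\varepsilon=1$ with \eqref{gap} gives
\[
\E\sum_{j\in\cI_0}w_jg_v(X_j)\ge p\theta^m-2\bar b .
\]
Average over $v$, and condition on $\mathcal G$, the control covariates, and the randomization. This fixes $w$. The conditional mean of $g_v(X_j)$ is zero unless unit $j$ has $A=1$ and all of its $m$ coordinates $(f,J_f)$ are touched. Let $N_*$ be the number of such controls. By the Cauchy--Schwarz inequality, the averaged left side is at most $\bar s(\E N_*)^{1/2}$.

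Finally, $\E N_*\le N_0\E(T/d)^m$, and $\E T^m\le(N_1p+m)^m$. For the last bound, expand $T^m$ as a sum over $m$ indices. Each index either repeats one of fewer than $m$ earlier indices, or is new and contributes a factor of at most $N_1p$.
\end{proof}

For the last lemma, pool one treated unit, indexed by $0$, with the controls $1,\dots,N_0$.

\begin{lemma}\label{l:proj}
Consider a distribution in $\cP_k$. Let $\Pi$ be an orthogonal projection on $\mathbb R^{N_0+1}$ of rank at most $q$ that is a permutation-equivariant function of the pooled covariates. Suppose the vector $\mathbf r=(r(X_j))_j$ satisfies $\|(I-\Pi)\mathbf r\|\le\epsilon\sqrt{N_0+1}$ almost surely. Then $\tilde Y=\sum_{j\ge1}\Pi_{0j}Y_j$ satisfies
\[
\big|\E\tilde Y-\E[Y(0)\mid W=1]\big|\le\epsilon+\E\Pi_{00},\qquad \E\Pi_{00}\le\frac{\Lambda q}{N_0+1},\qquad\E\tilde Y^2\le4\Lambda .
\]
\end{lemma}

\begin{proof}
Let $\mathbf y=(Y_j(0))_j$, so that $\tilde Y=(\Pi\mathbf y)_0-\Pi_{00}\mathbf y_0$. Let $\tilde\E$ treat all $N_0+1$ units as iid draws from $P_0$. Then $\E Z=\tilde\E[r(X_0)Z]$. By exchangeability under $\tilde\E$,
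\[
\E((I-\Pi)\mathbf y)_0=(N_0+1)^{-1}\tilde\E[\mathbf r'(I-\Pi)\mathbf y],
\]
which is at most $\epsilon$ in absolute value. In the same way, $\tilde\E\Pi_{00}\le q/(N_0+1)$ and $\tilde\E(\Pi\mathbf y)_0^2\le1$. The claims follow from $r\le\Lambda$ and $0\le\Pi_{00}\le1$.
\end{proof}

\subsection{Proof of Proposition \ref{p:upper}}

The score $V=\mu_0(X)$ is ideal. There is one moment function, so we write $B$ for $B_a$. Given the data used for calibration, the $\hat\tau_i$ are iid and bounded by $2+2\Lambda$. Since $\E[Y(0)\mid W=1]=\E_0[r(X)Y]$, their conditional mean is $\tau+B$. Lemma \ref{l:cal}(1) gives $\|B\|_2\le C\beta$, and the conditional variance of $\hat\tau$ is at most $C/N_1$. \qed

\subsection{Proof of Proposition \ref{p:fixed}}

\textbf{Part 1.} Sufficiency follows from Proposition \ref{p:upper} with $n_1=0$ and $D=k+1$.

For necessity, suppose $k/N_0$ is bounded away from zero along a subsequence. Take $m=3$, $p=1$, and a constant $\varepsilon>0$ with $N_0\varepsilon^2\le d/16$. Then $T=N_1$, and Lemma \ref{l:chi} shows that $\chi^2(\bar P_\varepsilon,\bar P_0)\to0$. By the Cauchy--Schwarz inequality, an estimator with bounded second moment has means under $\bar P_\varepsilon$ and $\bar P_0$ that differ by $o(1)$. The values of $\tau$ differ by $\varepsilon\theta^3$, so its bias does not vanish uniformly.

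\medskip\noindent\textbf{Part 2.} For necessity, suppose $k\ge N_0^\eta$ along a subsequence, for some $\eta>0$. Take $p=1$ and a fixed $m\ge3$ with $m\eta>1$. The last term in Lemma \ref{l:w} tends to zero, so the worst-case bias is at least $\theta^m/2-o(1)$.

For sufficiency, impute $Y_i(0)$ for each treated unit by Lemma \ref{l:proj}, and average the imputations. Let $\Pi$ project onto the polynomials in $X$ of degree at most $J=\lfloor\log N_0/(2\log(k+1))\rfloor$. Then $J\to\infty$ and $q\le(k+1)^J\le\sqrt{N_0}$. Since $|b_0+b'X|\le\log\Lambda$, Taylor's theorem allows $\epsilon=\Lambda(\log\Lambda)^{J+1}/(J+1)!\to0$.

\medskip\noindent\textbf{Part 3.} For sufficiency, pool one treated unit with the controls. On the span of the differences $X_j-X_{j'}$, define the norm
\[
|x|_*=\sup\big\{|\tilde b'x|:\ \textstyle\max_{j,j'}|\tilde b'(X_j-X_{j'})|\le2\log\Lambda\big\}.
\]
The pooled points have diameter at most $2\log\Lambda$ in this norm, and the true coefficient $b$ satisfies the constraint. Choose a maximal $\kappa$-separated subset of the points greedily in lexicographic order, and assign each point to the first center within distance $\kappa$. By the usual volume argument there are at most $q=(1+4\log\Lambda/\kappa)^k$ cells. Within a cell, $r$ varies by at most $2\Lambda\kappa$.

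Apply Lemma \ref{l:proj} with $\Pi$ equal to averaging within cells. Match the treated unit with equal weights to the controls in its cell, or to any control if there is none. This imputation differs from $\tilde Y$ by at most $\Pi_{00}$. Its bias is therefore at most $2\Lambda\kappa+2\Lambda q/N_0$. If $k=o(\log N_0)$, this tends to zero when $\kappa\to0$ slowly enough.

For necessity, let the control covariates be uniform on $\{-1,1\}^k$, and let $\vartheta=1-1/\Lambda$. For $f=1,\dots,k$, let model $f$ have $r=1+\vartheta x_f$, $Y(0)=X_f$, and $Y(1)=0$. It belongs to $\cP_k$ and has $\tau=-\vartheta$. Let $\tilde\E$ treat all covariates as uniform, and let $Q_f=\prod_{i\in\cI_1}(1+\vartheta X_{if})\le\Lambda^{N_1}$. For weights that are nonnegative and sum to one,
\[
\frac1k\sum_f\E_f\sum_{j\in\cI_0}w_jY_j=\tilde\E\sum_{j\in\cI_0}w_j\frac1k\sum_fQ_fX_{jf}\le\tilde\E\max_{j\in\cI_0}\frac1k\sum_fQ_fX_{jf}\le\Lambda^{N_1}\sqrt{\frac{2\log N_0}k}.
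\]
The last step is the sub-Gaussian maximal inequality, conditional on the treated covariates. Along a subsequence with $k/\log N_0\to\infty$, the worst-case bias is at least $\vartheta-o(1)$. \qed

\subsection{Proof of Proposition \ref{p:rates}}

In this proof, $c$ denotes positive constants that depend only on $\eta$ and $\Lambda$. The lower bound $cN_1^{-1/2}$ follows from Le Cam's two-point method, with $X=0$, $Y(0)=0$, and $Y(1)\in\{-1,1\}$ of mean $0$ or $1/(2\sqrt{N_1})$. Fix $m\ge3$ with $1/m\le\eta$ and $(1-1/m)(1+\eta)\ge1$. If $k\le m$, then $\Delta\le\Delta_w\le m/N_1$, and all the lower bounds follow. So assume $k\ge m+1$ when proving them.

\medskip\noindent\textbf{Upper bound in \eqref{rate1}.} If $N_0<3(k+1)$, then $\Delta\ge1/6$ and the estimator $0$ suffices. Otherwise, apply Proposition \ref{p:upper} with $D=k+1$ and $n_1=\lfloor N_1/3\rfloor$. Then $\delta$ is of order $\min\{1,\sqrt{k/N_1}\}$.

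\medskip\noindent\textbf{Lower bound in \eqref{rate1}.} For a small constant $\gamma$, take
\[
p=\min\{1,\gamma d^{1-1/m}/N_1\},\qquad\varepsilon^2=\min\{1,\gamma d/(N_0p)\}.
\]
By Markov's inequality, $T\le d^{1-1/m}/2$ with probability at least $1-2\gamma$, and then $u\le1$ in Lemma \ref{l:chi}. The total variation distance between $\bar P_\varepsilon$ and $\bar P_0$ is therefore at most $2\gamma+C\sqrt\gamma$. Choose $\gamma$ so that this is at most $1/2$. Le Cam's method and \eqref{gap} give
\[
R\ge c\,p\varepsilon=c\min\{p,\sqrt{\gamma pd/N_0}\}.
\]
Since $p\ge ck^{-1/m}\Delta_w$ and $\Delta\le\Delta_w$, this is at least $ck^{-\eta}\Delta$. If $k\ge N_1^{1+\eta}$, then $k^{1-1/m}\ge N_1$ and $p\ge c$, so $R\ge c\Delta$.

\medskip\noindent\textbf{Lower bound in \eqref{rate2}.} If $dN_0^{-1/m}<2m$, then $N_0^{-\eta}\Delta_w\le8m^2/N_1$, and the bound $cN_1^{-1/2}$ suffices. Otherwise take $p=\min\{1,dN_0^{-1/m}/(2N_1)\}$, so that $(N_1p+m)/d\le N_0^{-1/m}$. Since $\tau=0$ under $P_{v,0}$, both $\bar b$ and $\bar s$ in Lemma \ref{l:w} can be taken equal to the worst-case root mean squared error. Hence $R_w\ge p\theta^m/3\ge cN_0^{-\eta}\Delta_w$.

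\medskip\noindent\textbf{Upper bound in \eqref{rate2}.} If $k>N_1$, use the estimator $0$. Otherwise we use treatment probabilities conditional on the sufficient statistic of the logit, following Rosenbaum (1987), after rounding that statistic.

Write $N=N_1$. Toss $N$ fair coins $W_1,\dots,W_N$, and for each take the next unused observation from the corresponding sample. With $y_j=Y_j(0)$, the triples $(W_j,X_j,y_j)$ are iid. The average $(2/N)\sum_jW_jy_j$ has mean $\E[Y(0)\mid W=1]$ and variance at most $4/N$. From now on, condition on all $(X_j,y_j)$. The coordinates of $\mathbf W=(W_j)_j$ are then independent, with means $\pi_j=r(X_j)/\{1+r(X_j)\}\le1-\kappa$, where $\kappa=1/(1+\Lambda)$.

Let the columns of $U$ be an orthonormal basis for the column space of the matrix with rows $(1,X_j')$. Let $Z$ be $U'\mathbf W$ with each coordinate rounded down to a multiple of $N^{-3}$. It takes at most $\exp\{Ck\log(eN)\}$ values. Let $q_j$ be the average of the $j$th coordinate over all binary vectors that give the observed value of $Z$. Set $\mathcal J=\{j:q_j\le1-\kappa/2\}$. We use the weighting estimator
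\[
\frac1{N_1}\sum_{i\in\cI_1}Y_i-\frac2N\sum_{j\in\mathcal J}(1-W_j)\frac{q_j}{1-q_j}Y_j .
\]
With $a_j=y_j1\{j\in\mathcal J\}/(1-q_j)$, we have the identity
\begin{equation}\label{ident}
\sum_jW_jy_j-\sum_{j\in\mathcal J}(1-W_j)\frac{q_j}{1-q_j}y_j=a'(\mathbf W-q)+\sum_{j\notin\mathcal J}W_jy_j .
\end{equation}
It suffices to bound the $\|\cdot\|_2$ norm of \eqref{ident} by $C\{\sqrt N+k\log(eN)\}$.

Let $I_z=\log\{2/\Pr(Z=z)\}$. The bound on the number of values of $Z$ gives $\Pr(I_Z>Ck\log(eN)+t)\le e^{-t}$, so $\|I_Z\|_2\le Ck\log(eN)$. For a fixed unit vector $x$, Hoeffding's lemma and (F3) give $\E\exp\{(x'(\mathbf W-\pi))^2\}\le\sqrt2$. By Jensen's inequality, for every vector $x$ and every $z$,
\begin{equation}\label{cond}
\E[(x'(\mathbf W-\pi))^2\mid Z=z]\le\|x\|^2I_z .
\end{equation}
In particular, $\bar q=\E[\mathbf W\mid Z]$ satisfies $\|\bar q-\pi\|^2\le I_Z$.

The law of $\mathbf W$ is proportional to $\exp(\ell'\mathbf W)$, where $\ell_j=\log r(X_j)$. The vector $\ell$ lies in the column space of $U$, and $\|\ell\|\le\sqrt N\log\Lambda$. So $\ell'\mathbf W$ varies by at most $C/N^2$ among vectors with the same $Z$, and $|q_j-\bar q_j|\le C/N^2$. It follows that $\|q-\pi\|^2\le CI_Z$.

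Since $|q_j-\pi_j|\ge\kappa/2$ outside $\mathcal J$, the last sum in \eqref{ident} is at most $CI_Z$ in absolute value. For the same reason, $a^0_j=y_j/(1-\pi_j)$ satisfies $\|a-a^0\|^2\le C\|q-\pi\|^2\le CI_Z$. Write
\[
a'(\mathbf W-q)=a^{0\prime}(\mathbf W-\bar q)+(a-a^0)'(\mathbf W-\bar q)+a'(\bar q-q).
\]
The first term has second moment at most $\operatorname{var}(a^{0\prime}\mathbf W)\le CN$. Given $Z$, the second moment of the second term is a conditional variance, so by \eqref{cond} it is at most $\|a-a^0\|^2I_Z\le CI_Z^2$. The third term is at most $C/N$ in absolute value. This proves the bound. \qed

\subsection{Proof of Proposition \ref{p:test}}

\textbf{Part 1.} A uniform variable on $\cS$ that is independent of $(X,Y)$ is an ideal score, so Lemma \ref{l:cal} applies. Under $H_0$, the law of $(X_i,Y_i-c)$ has density $r$ with respect to $P_0$. Given the data used for calibration, the $\hat V_i$ are therefore iid with probabilities $1/M+B_a$, $a\in\cS$. The Kullback--Leibler divergence of this law from the uniform one is at most $M\sum_aB_a^2\le M^2\max_aB_a^2$. By Pinsker's inequality, the conditional rejection probability is within $M\sqrt{N_1}\max_a|B_a|$ of $\alpha$. Lemma \ref{l:cal}(1) with $\delta=1$ and $\log M\le D$ gives the result.

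\medskip\noindent\textbf{Part 2.} The rounded conditional rank $V$ is an ideal score. Distinct scores differ by at least $1/M$. By Lemma \ref{l:cal}(2), for a uniform index $t$ and a fresh draw from $P_0$,
\[
\Pr(S_t\ne V)\le M^2(4\zeta+2/D).
\]
The Cauchy--Schwarz inequality then gives $\Pr(\hat V_i\ne V_i)\le M\sqrt{\Gamma(4\zeta+2/D)}$. A union bound over $i\in\cI_1$ completes the proof. \qed

\subsection{Proof of Proposition \ref{p:imp}}

Take $m=3$, $p=1$, and $\varepsilon=\varepsilon_0/\sqrt{N_1}$. By assumption, we can choose a constant $\varepsilon_0\in(0,1]$ such that eventually $N_0\varepsilon^2\le d/16$. Draw $v$ uniformly and let $r=r_v$. Every outcome below is a sign multiplied by an independent uniform variable on $[0,1]$. Consider three laws for the data, which differ in the conditional means of these signs:
\begin{enumerate}
\item[(i)] the mean is $\varepsilon g_v(X)$ for treated and control units;
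\item[(ii)] the mean is $\varepsilon g_v(X)$ for treated units and $0$ for controls;
\item[(iii)] the mean is $\varepsilon\theta^3$ for treated units and $0$ for controls.
\end{enumerate}
Law (i) is a mixture of distributions in $\cP_k$ with $Y(1)=Y(0)$. Law (iii) is a mixture of alternatives of the stated form, with $a=\varepsilon_0\theta^3$.

Since $u=8N_1^3/d^2\to0$ and $d\to\infty$, Lemma \ref{l:chi} shows that the total variation distance between (i) and (ii) tends to zero.

Under (ii) and (iii), the controls have the same law and are independent of the treated. With probability at least $1-3N_1^2/d\to1$, no coordinate $(f,j)$ is touched twice. Condition on levels with this property. The products $\sigma_fv_{fJ_f}$ of the treated units are then independent with mean $\theta$. They are also independent of the observed signs $\sigma_f$, because each involves a different fair coordinate of $v$. Under (ii), the signs of the treated outcomes are thus independent of each other and of the covariates, with mean $\varepsilon\theta^3$. This is exactly their law under (iii).

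The distance between (i) and (iii) therefore tends to zero. The power averaged over $v$ is at most $\alpha+o(1)$, so the same holds for some $v$. \qed

\subsection{Proof of Proposition \ref{p:sign}}

We have $\delta\log(e/\delta)\le\min\{1,C\sqrt{D\log^3N_1/N_1}\}$. The rate conditions therefore imply $\sqrt{N_1}\beta\to0$, and so $\sqrt{N_1}B=o_p(1)$ by Lemma \ref{l:cal}(1).

Given the data used for calibration, the variables $Z_i=\hat\tau_i-\tau$ are iid and bounded, with mean $B$ and with variance bounded away from zero. The Berry--Esseen theorem and Chebyshev's inequality, applied conditionally, show that $\sum_iZ_i/(\sum_iZ_i^2)^{1/2}$ converges in distribution to $N(0,1)$.

Given all the data, the law of the same ratio under random sign changes is within $C\max_i|Z_i|/(\sum_iZ_i^2)^{1/2}=o_p(1)$ of $N(0,1)$ in Kolmogorov distance, again by the Berry--Esseen theorem. The absolute $t$-statistic is an increasing function of the absolute value of this ratio. This proves part (1).

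For part (2), consider the difference between $\hat\tau$ and the average of $Y_i-\mu_0(X_i)$ over the same $N_1-n_1$ units. Its conditional mean is $B$, and its conditional variance is at most $\Lambda\E_0(\hat\mu-\mu_0)^2/(N_1-n_1)$. By Jensen's inequality and Lemma \ref{l:cal}(2), $\E\,\E_0(\hat\mu-\mu_0)^2\to0$. The difference is therefore $o_p(N_1^{-1/2})$. Since $n_1/N_1\to0$, including the $n_1$ units set aside changes the average by $o_p(N_1^{-1/2})$. \qed

\end{document}
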